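# Best-Case Lower Bounds Across Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-case lower bounds on the regret let a learner combine fair experts fairly. With $d$ experts and $m$ groups of size $n$, running Hedge separately on each group equalizes error rates up to $O(\sqrt{\log d/n})$ and has regret $O(\sqrt{mT\log d})$, where $T=mn$. We ask how much regret a prescribed fairness gap really costs, and we determine the trade-off up to logarithmic factors. For two groups, regret $\tilde O(\sqrt T)$ is compatible with a gap in error rates of $O(n^{-3/2})$, and this exponent is optimal. For three groups, the optimal exponent is already $1/2$. For many groups, the factor $\sqrt m$ in the regret is necessary below a threshold on the gap and disappears slightly above it. Both of our algorithms work by enforcing several best-case lower bounds at once.

## 1 Introduction

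An upper bound on the regret does not prevent a learner from doing far better than the best expert. When the rounds correspond to people from different groups, this can be a source of unfairness. The learner may beat the best expert on one group and only match it on another, even though every expert treats the groups equally.

Blum, Gunasekar, Lykouris, and Srebro (2018) avoided this by running a separate copy of multiplicative weights on each group. Guzmán, Mehta, and Mortazavi (2021), hereafter GMM, call this strategy *Interleaved Hedge*. They proved best-case lower bounds for Follow the Regularized Leader (FTRL) with adaptive regularizers and used them to make the strategy anytime. If the smallest of the $m$ groups has $T_0$ rounds, their error rates differ by at most $\frac32\sqrt{\log d/T_0}$, and their regret is $O(\sqrt{mT\log d})$.

Both bounds reflect the fact that the copies of Hedge never communicate. The gap is the full distance between one copy's best case and another's worst case, and the regret pays $m$ times for learning. How much better can a coordinated learner do?

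The answer depends on the number of groups. Suppose each group has $n$ rounds, and the learner's cumulative losses on the groups may differ by at most $B$, so that its error rates differ by at most $B/n$. Let $V(n)\approx\sqrt{n\log d}$ be the minimax regret for $n$ rounds. Up to logarithmic factors, the optimal regret is as follows.

| Groups | Permitted gap | Optimal regret |
|---|---|---|
| $m=2$ | any $B$ | $\min\{T,\ \sqrt T+1/B\}$ |
| $m\ge3$ | $B\le(1-\delta)V(n)$, with $\delta>0$ fixed | $\min\{T,\ T/B\}$ |
| any $m$ | $B\ge V(n)+4\sqrt{n\log(4m)}$ | $\sqrt T$ |

To our knowledge, this trade-off has not been studied, and the guarantees of Interleaved Hedge were the best available. The closest other work is that of Blum and Lykouris (2020). They use sleeping experts to obtain overall regret $O(\sqrt{T\log(md)})$ together with an upper bound on each group's regret. That guarantee has no best-case counterpart, so it does not equalize error rates.

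We use three ideas from earlier work. First, one can have constant regret to a designated expert and nearly optimal regret to the others (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Second, experts that report confidences (Blum and Mansour, 2007) can be handled through surrogate losses (Gaillard et al., 2014). Third, following the gradient of a curved potential forces regret proportional to the quadratic variation (Gofer and Mansour, 2016).

Our contributions are the following.

1. For two groups, we give an algorithm whose disparity between the groups always lies within $\beta$ of the range of the experts' disparities. Its regret is $\tilde O(\sqrt T+1/\beta)$ (Section 4.1).
2. For any number of groups, we give a reduction that adds a best-case lower bound on every group while increasing the overall regret bound by $1$. It needs neither the horizon nor the group sizes, and it removes the factor $\sqrt m$ from GMM's guarantee (Section 4.2).
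3. We prove matching impossibility results. We also show that the two-group improvement requires knowing the ratio of the group sizes (Section 5).

## 2 Problem setting and a general betting strategy

**Problem setting.** There are $d\ge2$ experts and $m\ge2$ disjoint groups. In round $t$, Nature reveals a group $g_t$, Learner plays $w_t\in\Delta_d$, and Nature reveals $\ell_t\in[0,1]^d$. Learner's loss is $\hat\ell_t=\langle w_t,\ell_t\rangle$.

Let $n_g$ be the number of rounds of group $g$ so far. Let $L^g_j$ and $\hat L^g$ be the cumulative losses of expert $j$ and of Learner on those rounds. The group regret and the overall regret are
$$\mathcal R^g=\hat L^g-\min_jL^g_j,\qquad \mathcal R=\sum_g\hat L^g-\min_j\sum_gL^g_j .$$
A sequence is *fair* if, at its end, $L^g_j/n_g$ is independent of $g$ for every $j$. This is fairness in isolation in the sense of Blum et al. (2018). We always have $\mathcal R\le\sum_g\mathcal R^g$, with equality on fair sequences.

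In the *balanced game*, each group occurs exactly $n$ times, in an order chosen by Nature, and $T=mn$ is known. An algorithm is *$(B,U)$-fair* if every fair sequence ends with
$$\max_{g,h}|\hat L^g-\hat L^h|\le B\qquad\text{and}\qquad\mathcal R\le U.$$
Let $U^*(B)$ be the infimum of the achievable values of $U$. It is nonincreasing in $B$, and playing a fixed expert shows that $U^*(B)\le T$. We consider deterministic algorithms. This loses nothing for guarantees on expected losses, since a random play can be replaced by its mean.

Let $V(k)$ be the minimax regret of the ordinary $k$-round game with $d$ experts. We use the standard facts that $V(k)\le\sqrt{(k/2)\log d}$ and $V(k)=\Theta(\min\{k,\sqrt{k\log d}\})$; see Cesa-Bianchi and Lugosi (2006). All hidden constants are universal.

**Two experts.** When $d=2$, write $y_t=\ell_{t,2}-\ell_{t,1}$ and $v_t=2w_{t,1}-1$. Both lie in $[-1,1]$. Define the *location* and *wealth* of group $g$ by
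$$x_g=\sum_{t:g_t=g}y_t,\qquad W_g=\sum_{t:g_t=g}v_ty_t .$$
Then
$$\hat L^g=\tfrac12(L^g_1+L^g_2)-\tfrac12W_g,\qquad \mathcal R^g=\tfrac12(|x_g|-W_g).\tag{1}$$

**Gates.** Both algorithms use a strategy for the following betting game. In round $k$, a bound $M_k$ is announced, with $M_k^2$ a positive integer. The player chooses $b_k\in[0,1]$ and then sees an input $Y_k\in[-M_k,M_k]$. Put $S_k=\sum_{i\le k}Y_i$ and $\nu_k=\sum_{i\le k}M_i^2$.

**Lemma 1 (Gate).** *Choose one of two tunings:*

- *anytime: $0<\epsilon\le1$ and $\Gamma(\nu)=\sqrt{2\nu\log(2\nu^3/\epsilon)}$;*
- *fixed, for games with $\nu_k\le n$: $0<\epsilon\le\sqrt n/2$ and $\Gamma\equiv\sqrt{2n\log(\sqrt n/\epsilon)}$.*

*There is a strategy such that, for every $k\ge1$,*

*(i) $\sum_{i\le k}b_iY_i\ge\max\{0,\,S_k-\Gamma(\nu_k)\}-\epsilon$;*

*(ii) $b_k=1$ whenever $S_{k-1}\ge\Gamma(\nu_k)+M_k$.*

We call this strategy a *gate*. Property (i) is a guarantee of the type proved by Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Since we also need (ii), we give a proof in Appendix A.

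## 3 The trade-off between regret and fairness

**Theorem 2.** *There are constants $c,C,n_0>0$ such that the following hold in the balanced game for all $n\ge n_0$ and $B>0$.*

*(a) If $m=2$, then*
$$c\min\Big\{T,\ \sqrt{T\log d}+\frac1B\Big\}\le U^*(B)\le C\Big(\sqrt T+\frac{\log d}B\Big)\log d\,\log T .$$

*(b) If $m\ge3$ and $B\le(1-\delta)V(n)$ with $0<\delta<1$, then*
$$\frac{c\,\delta}{\log n}\min\Big\{T,\frac TB\Big\}\le U^*(B)\le\min\Big\{T,\frac{T\log d}B\Big\}.$$

*(c) If $B\ge V(n)+4\sqrt{n\log(4m)}$, then*
$$V(m\lfloor n/3\rfloor)\le U^*(B)\le V(T)+\sqrt T .$$

*Proof.* The upper bound in (b) is attained by Interleaved Hedge with constant learning rate $\eta=8B/n$. Jensen's inequality and Hoeffding's lemma give
$$0\le\hat L^g+\frac1\eta\log\Big(\frac1d\sum_je^{-\eta L^g_j}\Big)\le\frac{\eta n}8=B .$$
On a fair sequence the logarithmic term is the same for all groups, so the gap is at most $B$. The regret is at most $T\log d/(8B)+mB$. This is at most $T\log d/B$ because $B^2\le(n/2)\log d$.

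The other bounds are proved in the following sections. Part (a) follows from Theorem 3, Theorem 8 and Theorem 10(b). Part (c) follows from Corollary 6(b) and Theorem 10(b).

For the lower bound in (b), Theorem 9 covers $1\le B\le s/12$, where $s=\Theta(\sqrt{n/\log n})$. Monotonicity covers $B<1$. For $B>s/12$, Theorem 10(a) gives $U^*(B)\ge\delta mV(n)=\Omega(\delta m\sqrt n)$, which suffices. ∎

The transition between (b) and (c) is sharp when $\log m=o(\log d)$ and $\log d\le n$. For fixed $\delta$, Theorem 10(a) and the upper bound in (b) show that the optimal regret at $B=(1-\delta)V(n)$ has order $\sqrt{mT\log d}$. At $B=(1+\delta)V(n)$ it has order $\sqrt{T\log d}$.

## 4 Simultaneous best-case lower bounds

### 4.1 Two groups

The next result holds on every sequence, fair or not.

**Theorem 3.** *Let $m=2$, $T\ge2$ and $\beta>0$. There is an algorithm such that, after each of the first $T$ rounds of any sequence,*
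$$\min_j(L^1_j-L^2_j)-\beta\ \le\ \hat L^1-\hat L^2\ \le\ \max_j(L^1_j-L^2_j)+\beta,\tag{2}$$
*and both group regrets are $O\big((\sqrt T+\beta^{-1}\log d)\log d\,\log T\big)$.*

Inequality (2) is a pair of best-case lower bounds. It says that if the losses of either group are negated, the regret of the same plays is at least $-\beta$.

On a fair balanced sequence, $\beta=T^{-1/2}$ makes the error rates differ by $O(T^{-3/2})$. For known but unequal final sizes $n_1,n_2$ with minimum $T_0$, multiply the losses of group $g$ by $T_0/n_g$. The error rates then differ by at most $\beta/T_0$, and the regret bound grows by a factor of at most $T/T_0$.

Here is the idea. Under interleaved FTRL, a group's wealth is a function of its location minus a remainder that grows with the quadratic variation. The gap is the difference between the two remainders. We absorb this difference by tilting the plays of both groups, using the following potential.

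**Lemma 4.** *Let $\kappa=108$ and $P(k,\zeta)=\kappa\big(\sqrt{k(k+\zeta^2)}-k\big)$. For $k\ge1$, $|u|\le1$ and $h=\partial_\zeta P(k+1,\zeta)$,*
$$hu+2u^2\le P(k+1,\zeta+u)-P(k,\zeta),\qquad |h|\le\kappa\min\{|\zeta|,\sqrt{k+1}\}.$$
*Moreover, $P(k,\zeta)\le\kappa\sqrt k\,|\zeta|$ and $P(1,\zeta)\ge\kappa(|\zeta|-1)$.*

The proof is in Appendix B.

The tilt may increase the regret, but this only matters for the group with the larger remainder. We protect that group with a gate. The gate's winnings go to the group that is behind, so they also help with fairness.

*Proof of Theorem 3.* We first take $d=2$. By (1), inequality (2) is then equivalent to
$$|W_1-W_2|\le|x_1-x_2|+2\beta.\tag{3}$$

**Step 1: tilted plays.** Put $\Lambda=110\max\{\sqrt{T+1},1/\beta\}$ and define
$$\xi(x)=\operatorname{sign}(x)\,\Lambda\log(1+|x|/\Lambda),\qquad\phi(x)=|x|-|\xi(x)|.$$
Both functions are continuously differentiable. We have $\xi'(x)=\Lambda/(\Lambda+|x|)$ and $|\phi'|+\xi'=1$. Away from zero, $\phi''=|\xi''|=(\xi')^2/\Lambda$.

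In a round of group $g$, the algorithm chooses a *tilt* $a\in[-\Lambda,\Lambda]$ and plays
$$v=\phi'(x_g)+\frac a\Lambda\,\xi'(x_g)\in[-1,1].$$
Define the *deficit* $E_g=\Lambda(\phi(x_g)-W_g)$. Let $u=\xi(x_g+y)-\xi(x_g)\in[-1,1]$. Writing $\Delta$ for the change during the round, we claim that
$$\Delta E_g=-au+r,\qquad0\le r\le2u^2.\tag{4}$$

To see this, let $f=\phi+(a/\Lambda)\xi$. Then $v=f'(x_g)$, so $r=\Lambda[f(x_g+y)-f(x_g)-f'(x_g)y]$. Since $0\le f''\le2(\xi')^2/\Lambda$, we get $0\le r\le y^2\max(\xi')^2$, where the maximum is over the segment traversed. On that segment $\xi'$ varies by a factor of at most $1+1/\Lambda\le\sqrt2$. This proves (4).

**Step 2: choosing the tilt.** The algorithm runs in phases. At the start of a phase, label the groups $+$ and $-$ so that $E_+\ge E_-$. Start a fresh gate with the anytime tuning and $\epsilon=1$. During the phase, write
$$e=E_+-E_-,\qquad\zeta=\xi(x_-)-\xi(x_+).$$
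By (4), whichever group moves,
$$|\Delta e-a\,\Delta\zeta|\le2(\Delta\zeta)^2,\qquad|\Delta\zeta|\le1.\tag{5}$$

Before the $k$-th round of the phase, set $h_k=\partial_\zeta P(k+1,\zeta)$.

- In a round of group $-$, use $a=h_k$.
- In a round of group $+$, announce the bound $\kappa\sqrt{k+1}$ to the gate and obtain its bet $b$. Use $a=(1-b)h_k$, and then give the gate the input $Y=h_k\Delta\zeta$.

The phase ends after the first round that leaves $e<0$. The tilts are admissible because $|h_k|\le\kappa\sqrt{T+1}\le\Lambda$.

**Step 3: fairness.** Every phase starts with
$$|e|\le\kappa|\zeta|+\kappa+2.\tag{6}$$
For the first phase, $e=0$. In the last round of any phase, $e$ passes from nonnegative to negative. So afterwards $|e|\le|\Delta e|\le|a|+2$. Also $|a|\le\kappa(|\zeta|+1)$ in terms of the new value of $\zeta$. This gives (6) for the next phase.

By (6) and Lemma 4, a phase starts with $e\le P(1,\zeta)+2\kappa+2$. Now sum (5) over the first $k$ rounds of the phase. The terms $h_i\Delta\zeta+2(\Delta\zeta)^2$ are bounded by increments of $P$, which telescope. The gate contributes $-\sum bY\le1$. Hence
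$$e\le P(k+1,\zeta)+2\kappa+3\le\Lambda|\zeta|+219 .$$

We have $e\ge0$ until the phase ends, and (6) applies when it does. So $|e|\le\Lambda|\zeta|+219$ at all times, and
$$|W_1-W_2|\le|\phi(x_1)-\phi(x_2)|+|\xi(x_1)-\xi(x_2)|+\frac{219}\Lambda\le|x_1-x_2|+2\beta .$$
The last step uses $|\phi'|+\xi'=1$. This proves (3).

**Step 4: regret.** By (4) and Lemma 1(i), the first $k$ rounds of a phase increase $E_+$ by at most
$$\sum(1-b)Y+2k\le\Gamma\big(\kappa^2k(k+1)\big)+1+2k=O(k\sqrt{\log T}).$$
Moreover $E_-\le E_+$, except after the last round of the phase, when $E_-\le E_++\kappa\sqrt{k+1}+2$. Thus $\max_gE_g$ increases by $O(k\sqrt{\log T})$ over these $k$ rounds.

Summing over phases gives $\max_gE_g\le O(T\sqrt{\log T})$ at all times. Therefore
$$2\mathcal R^g=|\xi(x_g)|+E_g/\Lambda\le\Lambda\log(1+T/\Lambda)+O(\sqrt{T\log T})=O\big((\sqrt T+1/\beta)\log T\big).$$

**Step 5: more experts.** Place the experts at the leaves of a binary tree of depth $H=\lceil\log_2d\rceil$. Each internal node runs the two-expert algorithm with tolerance $\beta/H$, treating the plays of its two children as its experts. Learner uses the play of the root.

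By (2), the disparity of a node is within $\beta/H$ of the interval spanned by its children's disparities. Induction gives (2) at the root. On each group, the regret to a leaf is at most the sum of the node regrets along the path to that leaf, which gives the stated bound. ∎

### 4.2 Many groups

We now remove the factor $\sqrt m$. Let $\mathcal A_0$ be an experts algorithm whose regret on any $T$ rounds is at most $\rho_0$. For each group $g$, let $\mathcal A_g$ be one whose regret on any $n_g$ rounds is at most $\rho_g$.

**Theorem 5.** *For either tuning in Lemma 1, with $n_g\le n$ in the fixed case, there is an algorithm satisfying on every sequence*
$$\mathcal R\le\rho_0+2m\epsilon,\qquad-\Gamma(n_g)-2\le\mathcal R^g\le\rho_g+\Gamma(n_g)+2\epsilon\quad\text{for all }g\text{ with }n_g\ge1 .$$

*Proof.* Each group has $d+1$ gates, numbered $0,\dots,d$. They use the bound $1$ and run only in that group's rounds.

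In a round of group $g$, let their bets be $b_0,\dots,b_d$. Let $q^0$ and $q^g$ be the plays of $\mathcal A_0$ and $\mathcal A_g$. Set $p=(1-b_0)q^0+b_0q^g$ and play
$$w_j\propto p_j(1-b_j).$$
If all these products vanish, play an expert with the smallest cumulative loss on group $g$.

After seeing $\ell$, form the surrogate losses
$$\tilde\ell_j=(1-b_j)\ell_j+b_j\hat\ell\in[0,1].$$
Give $\tilde\ell$ to $\mathcal A_0$ and $\mathcal A_g$. Give gate $0$ the input $\langle q^0-q^g,\tilde\ell\rangle$, and give gate $j\ge1$ the input $\ell_j-\hat\ell$.

*Upper bounds.* In both cases of the rule for $w$, we have $\sum_jp_j(1-b_j)(\ell_j-\hat\ell)=0$. Hence $\hat\ell=\langle p,\tilde\ell\rangle$. With sums taken over the rounds of group $g$, Lemma 1(i) gives
$$\sum\tilde\ell_j\le L^g_j+\epsilon,\qquad\hat L^g\le\min\Big\{\sum\langle q^0,\tilde\ell\rangle,\ \sum\langle q^g,\tilde\ell\rangle+\Gamma(n_g)\Big\}+\epsilon .$$
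For the bound on $\mathcal R$, use the first entry of the minimum, sum over groups, and apply the guarantee of $\mathcal A_0$. For the upper bound on $\mathcal R^g$, use the second entry and the guarantee of $\mathcal A_g$.

*Lower bound.* Suppose $\mathcal R^g\le-\Gamma(k)-1$ just before the $k$-th round of group $g$. Then every gate $j\ge1$ has input sum $L^g_j-\hat L^g\ge\Gamma(k)+1$, so $b_j=1$ by Lemma 1(ii). Learner therefore plays the group's leader, and $\mathcal R^g$ cannot decrease. In any other round, $\mathcal R^g$ decreases by at most $1$. Since $\Gamma$ is nondecreasing, induction gives $\mathcal R^g\ge-\Gamma(k)-2$ after $k$ rounds of the group. ∎

**Corollary 6.**

*(a) There is an algorithm, knowing neither the horizon nor the group sizes, with $\mathcal R\le\sqrt{T\log d}+1$ for all $T$. Whenever the sequence so far is fair, its error rates differ by $O\big(\sqrt{\log(dmT_0)/T_0}\big)$, where $T_0=\min_gn_g$.*

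*(b) The balanced game has a $\big(V(n)+4\sqrt{n\log(4m)},\ V(T)+\sqrt T\big)$-fair algorithm.*

*Proof.* On a fair sequence, the error rates of groups $g$ and $h$ differ by $\mathcal R^g/n_g-\mathcal R^h/n_h$.

For (a), use the anytime tuning with $\epsilon=1/(2m)$. Take every base algorithm to be Hedge with a decreasing learning rate, whose regret is at most $\sqrt{k\log d}$ after every round $k$ (Chernov and Zhdanov, 2010).

For (b), use minimax base algorithms and the fixed tuning with $\epsilon=\frac12\sqrt{n/m}$. Then $2m\epsilon=\sqrt T$ and $\Gamma=\sqrt{n\log(4m)}$. The gap is at most $V(n)+2\Gamma+2\epsilon+2\le V(n)+4\Gamma$. ∎

## 5 Negative results

Most constructions in this section use the losses $\ell_1=(1-y)/2$ and $\ell_2=\dots=\ell_d=(1+y)/2$. The two-expert notation then applies. Each round moves one group's location by $y\in[-1,1]$, and unused rounds can be filled with $y=0$. A balanced sequence is fair exactly when all groups end at the same location.

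**Observation 7.** *Suppose a $(B,U)$-fair algorithm reaches a state with $x_g=x_h$, and every other group has enough rounds left to reach this location. Then $|W_g-W_h|\le2B$.*

Indeed, Nature can bring the other groups there and fill the remaining rounds with $y=0$. This changes neither $W_g$ nor $W_h$.

### 5.1 Two groups

**Theorem 8.** *If $m=2$ and $n\ge2$, then $U^*(B)\ge\frac14\min\{n-1,\ 1/(16B)\}$.*

*Proof.* Start with a round of group 1. By symmetry, assume Learner plays $v\le0$, and take $y=1/2$. In each of the next $k=\min\{n-2,\lfloor1/(16B)\rfloor\}$ rounds, move the rear group by $y=1$. The groups leapfrog and remain $1/2$ apart.

Before the $i$-th of these rounds, let $\sigma_i/2$ be the wealth of the front group minus that of the rear group. Then $\sigma_1\le0$. Nature could choose $y=1/2$ in this round, so Observation 7 forces $|v_i-\sigma_i|\le4B$. After the actual move,
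$$\sigma_{i+1}=2v_i-\sigma_i\le\sigma_i+8B.$$
Hence $v_i\le8Bi\le1/2$ for all $i\le k$.

The regret to expert 1 in a round is $(1-v)y/2$. This is at least $1/4$ in each of the first $k+1$ rounds. A final move of the rear group by $1/2$ makes the sequence fair and does not decrease this regret. ∎

### 5.2 Three or more groups

A third group gives Nature a new threat. Two groups can stand still while the third performs a random walk between them. Learner cannot profit from the walk in expectation, so the three points $(x_g,W_g)$ must be nearly collinear already. This limits how fast Learner can move toward the better expert.

**Theorem 9.** *Let $m\ge3$, $q=\lceil2\log_2n\rceil$ and $s=\lfloor\sqrt{n/(8q)}\rfloor$. If $1\le B\le s/12$, then $U^*(B)\ge ms^2/(60B)$.*

*Proof.* Fix a $(B,U)$-fair algorithm and put $k=\lfloor s/(6B)\rfloor$. Then $k\ge2$ and $k\ge s/(12B)$.

The construction moves each group a total distance of at most $(k+2)s\le s^2/3\le n/24$. The random walk in the claim takes at most $n/4$ rounds. Gathering the groups at any location visited takes at most $n/24$ more rounds each. So there are always enough rounds to apply Observation 7.

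**Claim.** *If three groups stand at $x-s$, $x$ and $x+s$, with wealths $W_-$, $W_0$ and $W_+$, then $W_--2W_0+W_+\le6B$.*

Let $A$ be the affine function with $A(x\pm s)=W_\pm$. Consider the continuation in which the middle group $g$ takes independent uniform $\pm1$ steps, until it meets an outer group or has taken $2s^2q\le n/4$ steps.

From any starting point, the expected exit time of the walk is at most $s^2$. Applying Markov's inequality to $q$ successive blocks shows that a meeting fails to occur with probability at most $2^{-q}\le n^{-2}$.

The process $W_g-A(x_g)$ is a martingale. It is at least $-2B$ at a meeting, by Observation 7, and it is always at least $-2n$. By optional stopping,
$$W_0-\tfrac12(W_-+W_+)\ge-2B-2/n\ge-3B,$$
which proves the claim.

Now move one group to $-s$ and another to $s$, and leave a third at $0$. Write $f(i)$ for the wealth of the group placed at $is$. Then $f(0)=0$, and the claim gives $f(-1)+f(1)\le6B$. By symmetry, assume $f(1)\le3B$.

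Repeatedly move the leftmost of the three groups $3s$ to the right, until one stands at $ks$. The claim applies at every stage, so all second differences of $f$ are at most $6B$. Hence
$$f(k)\le3Bk^2\le ks/2 .$$
By (1), the group at $ks$ has regret at least $ks/4$.

Finally, bring all groups to $ks$. The sequence is now fair, so every group has regret at least $ks/4-B\ge ks/5$. Thus $U\ge mks/5\ge ms^2/(60B)$. ∎

### 5.3 The threshold for many groups

**Theorem 10.** *Let $k=\lfloor n/3\rfloor\ge1$, and let $S$ be a sum of $k$ independent uniform signs. Every $(B,U)$-fair algorithm satisfies*

*(a) $U\ge mV(n)-(m-1)B$;*

*(b) $U\ge V(mk)$;*

*(c) $U\ge m\sqrt n\,\Pr(S\ge B+2\sqrt n)$.*

Part (c) explains the second term of the threshold in Theorem 2(c). For fixed $d$, large $m$ and $n\to\infty$, it shows by the central limit theorem that regret $O(\sqrt T)$ requires $B=\Omega(\sqrt{n\log m})$. Its proof uses the known tension between the regrets to two different experts (Koolen, 2013).

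*Proof.* (a) Present all of group 1 first and force regret $V(n)$ on it. Repeat the same losses on every other group. The sequence is fair, so each of these groups has regret at least $V(n)-B$.

For the other parts we need a way to finish a sequence. Suppose every group has had at most $k$ rounds, and fix an expert $j$. Let $z_j=k$ and $z_i=2k$ for $i\ne j$. Spread the vector $z-L^g$ evenly over the remaining rounds of group $g$, of which there are at least $2k$. The losses lie in $[0,1]$, and the resulting sequence is fair. Expert $j$ has the smallest loss in every added round, so no group's regret to $j$ decreases. We call this *completing in favor of $j$*.

(b) Present $k$ rounds of each group and force overall regret $V(mk)$ to some expert. Then complete in favor of that expert.

(c) We may assume $U\le m\sqrt n$. Present the groups one after another, for $k$ rounds each, with $y=\pm1$. Let $r_j$ be the current group's regret to expert $j$ after its $k$ rounds.

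Completing in favor of expert 2 would leave every group with regret at least $r_2-B$. Hence $r_2\le B+U/m\le B+\sqrt n$ for every choice of signs. Since $r_1=r_2+x_g$, we have $r_1\le-\sqrt n$ whenever $x_g\le-B-2\sqrt n$.

Under uniform signs, $\mathbb E\,r_1=0$. So some choice of signs gives $r_1\ge\sqrt n\Pr(S\ge B+2\sqrt n)$. Make this choice for each group in turn, and complete in favor of expert 1. ∎

### 5.4 Unknown group proportions

To equalize error rates with Theorem 3, Learner needs the ratio of the group sizes. GMM's algorithm does not. Without that knowledge, the order $T_0^{-1/2}$ of their gap cannot be improved, even for two groups of comparable size.

**Proposition 11.** *Let $n\ge16$, and suppose Learner knows only that the two group sizes are $(n,2n)$ or $(2n,n)$. If its error rates differ by at most $1/(32\sqrt n)$ on all fair sequences, then its regret is at least $n/16$ on some fair sequence.*

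*Proof.* Suppose neither group has had more than $n$ rounds and $x_h=2x_g$. Nature can finish fairly by padding $g$ to $n$ rounds and $h$ to $2n$ rounds. Hence $|W_h-2W_g|\le\sqrt n/8$. In terms of $A_g=|x_g|/2-W_g$, this gives
$$A_h\ge2A_g-\sqrt n/8.\tag{7}$$

Let $k$ be the largest odd integer at most $n/4$, so that $k\ge n/8$. After $k$ uniform $\pm1$ steps of group 1, Khintchine's inequality gives $\mathbb E A_1\ge\sqrt{k/8}\ge\sqrt n/8$. Choose steps with $A_1\ge\sqrt n/8$. Since $k$ is odd, $1\le|x_1|\le n/4$.

Now alternately move each group to twice the other's location, starting with group 2. Stop when a location first exceeds $n/4$ in absolute value. Neither group uses more than $3n/4$ rounds. By (7), both groups end with $A_g\ge\sqrt n/8$, and so $\mathcal R^g\ge|x_g|/4$. Padding gives a fair sequence with regret at least $n/16$. ∎

## 6 Discussion

Interleaving is optimal, up to logarithms, when there are at least three groups and the permitted gap is a constant factor below the minimax regret of one group. Coordination helps in two other regimes. With two groups of known proportions, it shrinks the gap by a factor of about $T$. With many groups and a slightly larger gap, it removes the dependence of the regret on $m$.

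Some questions remain. Parts (a) and (b) of Theorem 2 are not tight in their logarithmic factors, and we have not determined the exact shape of the transition between (b) and (c). Theorem 8 uses fractional losses, so it leaves open whether two groups can be treated exactly equally when losses are binary. Our guarantees, like those of GMM, concern the loss $\langle w_t,\ell_t\rangle$, and sampling an expert adds fluctuations that they do not control. Finally, both algorithms rely on linear losses and finitely many experts, and it would be interesting to find the corresponding trade-off in online convex optimization.

## Appendix A: Proof of Lemma 1

We use the method of mixtures (Robbins, 1970). Let
$$f(\nu,x)=\sum_i\pi_i\exp(\lambda_ix-\lambda_i^2\nu/2),\qquad\lambda_i=\sqrt{2K_i/i}.$$

- For the anytime tuning, sum over all $i\ge1$, with $\pi_i=\epsilon/(2i^2)$ and $K_i=\log(2i^3/\epsilon)$.
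- For the fixed tuning, use the single index $i=n$, with $\pi_n=\epsilon$ and $K_n=\log(\sqrt n/\epsilon)$.

In both cases $\sum_i\pi_i\le\epsilon$ and the $\lambda_i$ are bounded. Also $\lambda_i\ge i^{-1/2}$, which gives $\pi_i\lambda_ie^{K_i}\ge1$.

The function $f$ is positive, increasing and convex in $x$, and its slope tends to $0$ as $x\to-\infty$. Keeping only the term $i=\nu$ in the anytime case, or $i=n$ in the fixed case, shows that $\partial_xf(\nu,x)\ge1$ for $x\ge\sqrt{2iK_i}=\Gamma(\nu)$. Since $\cosh z\le e^{z^2/2}$,
$$\tfrac12f(\nu+M^2,x+M)+\tfrac12f(\nu+M^2,x-M)\le f(\nu,x).\tag{8}$$

Define $F(\nu,x)=\inf_{a\ge0}\{f(\nu,x-a)+a\}$. As a function of $x$, it agrees with $f$ until the slope reaches $1$, and then continues with slope $1$. So $F$ is convex with slopes in $[0,1]$. It has slope $1$ on $[\Gamma(\nu),\infty)$ and satisfies $F(\nu,x)\ge\max\{0,x-\Gamma(\nu)\}$. Applying (8) at $x-a$ and taking the infimum shows that $F$ also satisfies (8).

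The gate bets
$$b_k=\frac{F(\nu_k,S_{k-1}+M_k)-F(\nu_k,S_{k-1}-M_k)}{2M_k}\in[0,1].$$
Property (ii) is immediate. Convexity and (8) give $F(\nu_k,S_k)\le F(\nu_{k-1},S_{k-1})+b_kY_k$. Summing and using $F(0,0)\le\epsilon$ proves (i). ∎

## Appendix B: Proof of Lemma 4

Treat $k$ as a real variable and put $\omega=\sqrt{1+\zeta^2/k}$. Differentiation gives
$$\partial_\zeta P=\frac{\kappa\zeta}\omega,\qquad\partial^2_\zeta P=\frac\kappa{\omega^3},\qquad\partial_kP=\frac{\kappa(\omega-1)^2}{2\omega}.$$
The first formula gives the bound on $|h|$. Together with $P(k,0)=0$, it also gives $P(k,\zeta)\le\kappa\sqrt k|\zeta|$. The bound on $P(1,\zeta)$ is immediate.

It remains to show that the two nonnegative quantities
$$P(k+1,\zeta)-P(k,\zeta)\qquad\text{and}\qquad P(k+1,\zeta+u)-P(k+1,\zeta)-hu$$
sum to at least $2u^2$. Let $\omega_0$ be the value of $\omega$ at $(k+1,\zeta)$.

If $\omega_0\ge2$, then $\omega\ge2$ at all times in $[k,k+1]$. The first quantity is then at least $\kappa/4\ge2u^2$.

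If $\omega_0<2$, then at time $k+1$ we have $\omega\le3$ on the segment from $\zeta$ to $\zeta+u$, because $\omega$ is $1$-Lipschitz in $\zeta$. On that segment $\partial_\zeta^2P\ge\kappa/27=4$, so the second quantity is at least $2u^2$. ∎
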